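# The Like-distance Multiplier Method of Order p on Infeasible Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what the multiplier method associated with the generalized like-distance of order $p>1$ computes when the constraints of a convex program are inconsistent. Let $1/p+1/q=1$. We assume that the objective has a nonempty compact set of minimizers among the points of least $\ell_q$ violation, that the penalty parameters stay in a compact subinterval of $(0,\infty)$, and that the penalty belongs to a class containing the exponential. We also assume that the constraints are affine, or that they are differentiable and the primal iterates are bounded, or that the penalty grows at most like $t^q$. Then the averaged primal iterates asymptotically minimize the $\ell_q$ norm of the violation, so the norm is determined by $p$ alone. If $p\ge 3/2$ and a Slater type condition holds, they also minimize the objective among the points of least violation. The value $3/2$ is sharp. For each $p\in(1,3/2)$ we give a program in two variables, satisfying the same hypotheses, on which the method converges from an open set of initial multipliers to the worst point of least violation.

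**Mathematics Subject Classification:** 90C25, 90C46, 65K05

**Keywords:** Multiplier methods, like-distances, infeasible convex programs, least constraint violation

## 1 Introduction

Let $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, write $f=(f_1,\dots,f_m)$, and take the program

$$(P)\qquad \inf\{f_0(x): f(x)\le 0\},$$

with Lagrangian $l(x,\mu)=f_0(x)+\langle\mu,f(x)\rangle$ and dual function $d(\mu)=\inf_x l(x,\mu)$. Throughout this paper **(P) has no feasible point**.

Fix $p>1$ and let $q=p/(p-1)$. Let $X_q$ be the set of minimizers of $\|[f(x)]_+\|_q$, where $[\cdot]_+$ is the componentwise positive part. Denote by $S_q$ the solution set of

$$(P_q)\qquad \bar f=\inf\{f_0(x):x\in X_q\}.$$

We shall use two hypotheses on this problem.

**(H1)** $S_q$ is nonempty and compact.

**(H2)** Some $\bar x\in X_q$ satisfies $f_i(\bar x)\neq0$ for $i=1,\dots,m$.

For a feasible program these would be the usual compactness and Slater conditions.

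Given a penalty $\theta$, a shift $\tilde y$ and $c=\theta'(\tilde y)$, Castillo, Hernandez and Campos [6] introduced the like-distance

$$d^p_{\theta^*}(s,\mu)=\sum_{i=1}^m\Big[\frac{\mu_i^p}{c}\theta^*\Big(\frac{cs_i}{\mu_i}\Big)-\frac{\mu_i^p}{c}\theta^*(c)-\mu_i^{p-1}(\theta^*)'(c)(s_i-\mu_i)\Big].\tag{1}$$

The corresponding proximal method for $-d$ is the following multiplier method, started at any $\mu^0>0$, with parameters $r^k\in[\underline r,\bar r]\subset(0,\infty)$:

$$x^{k+1}\in\operatorname*{argmin}_x\Big\{f_0(x)+\sum_{i=1}^m\frac{r^k(\mu_i^k)^p}{c}\Big[\theta\Big(\frac{f_i(x)}{r^k(\mu_i^k)^{p-1}}+\tilde y\Big)-\theta(\tilde y)\Big]\Big\},\tag{2}$$

$$\mu_i^{k+1}=\frac{\mu_i^k}{c}\,\theta'\Big(\frac{f_i(x^{k+1})}{r^k(\mu_i^k)^{p-1}}+\tilde y\Big).\tag{3}$$

The order $p=1$ gives the $\varphi$-divergence methods [9], [13], and $p=2$ gives the second order homogeneous methods [3], [4]. Convergence for $p\ge2$ is studied in [6] under Slater's condition.

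On infeasible convex problems, the known theory concerns mainly the classical quadratic augmented Lagrangian. Chiche and Gilbert [7] showed that it solves $(P_2)$ for quadratic programs. Dai and Zhang [8] considered general convex programs, and Andrews, Carpentier and Taylor [2] proved convergence to the solutions of $(P_2)$ under (H1) alone. Priorities among the constraints are treated in [1], [14], and safeguarded methods with an unbounded penalty weight in [5]. In a different setting, mirror descent with potential $\|\cdot\|_p^p$ on separable classification problems diverges in the direction of maximum $\ell_p$ margin [12]; see [11] for Euclidean methods on unbounded convex functions. That result suggests a role for the $\ell_q$ norm. It does not apply to (1), which is generally not a Bregman distance, and it involves no secondary objective.

We ask which problem (2)–(3) solves when (P) is infeasible, and how the answer depends on $p$. We work with the *admissible* penalties of Section 2.1, which include the exponential, and with one further hypothesis.

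**(H3)** At least one of the following holds:

- (a) $f_1,\dots,f_m$ are affine;
- (b) $f_1,\dots,f_m$ are differentiable and $\{x^k\}$ is bounded;
- (c) $\theta'(t)=O(t^{q-1})$ as $t\to+\infty$.

For admissible penalties we prove the following.

1. Under (H1) and (H3), the averaged iterates asymptotically minimize the $\ell_q$ violation, for every $p>1$ (Theorem 3.2).
2. If also (H2) holds and $p\ge3/2$, the averaged iterates approach $S_q$, and so do the iterates themselves along a set of indices of density one (Theorem 3.5). The whole sequence approaches $S_q$ if $p>3/2$ and no constraint function has a zero in $S_q$ (Theorem 3.6).
3. For each $p\in(1,3/2)$ the conclusions in item 2 fail on a program satisfying all the other hypotheses (Theorem 3.7).

Informally, the threshold arises as follows. The multipliers have size $k^{q-1}$, and their direction settles with an error that can be almost $1/k$. At second order this error perturbs the Lagrangian by about $k^{q-3}$, which outweighs $f_0$ when $q>3$.

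Section 2 contains the basic estimates and Section 3 the theorems. Section 4 gives some final remarks, and two auxiliary facts are proved in the appendix.

## 2 Getting the basic estimates

### 2.1 Penalty functions

We call $\theta$ *admissible* for $p$ and $\tilde y$ if:

- **(A1)** $\theta$ is differentiable on $\mathbb R$ and $\theta'$ is an increasing bijection of $\mathbb R$ onto $(0,\infty)$;
- **(A2)** $\theta''$ exists and is Lipschitz near $\tilde y$, and $\theta''(\tilde y)>0$;
- **(A3)** the graph of $(\theta')^{p-1}$ lies above its tangent at $\tilde y$.

Condition (A3) is the analogue for order $p$ of the condition $\varphi'(t)\le\varphi''(1)\ln t$ of [9]. From now on $\theta$ is admissible.

**Example 2.1.** The penalty $\theta(t)=e^t$, which generates the generalized Kullback–Leibler distance of [6], is admissible for every $p>1$ and every shift. If $p\ge2$, then (A3) holds whenever $\theta'$ is convex. The penalty with $\theta'(t)=(\ln(1+e^t))^{q-1}$ is admissible and satisfies (H3)(c).

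Put $\beta=(p-1)\theta''(\tilde y)/c$ and

$$\lambda_k=\beta/r^k,\qquad \Omega(z)=\big[\theta'(\tilde y+z/\beta)/c\big]^{p-1}.$$

Then $\Omega$ is an increasing bijection of $\mathbb R$ onto $(0,\infty)$, its derivative is Lipschitz near $0$, and

$$\Omega(0)=\Omega'(0)=1,\qquad \Omega(z)\ge1+z.\tag{4}$$

With $u^k=f(x^k)$ and $v_i^k=(\mu_i^k)^{p-1}$, the update (3) becomes

$$v_i^{k+1}=v_i^k\,\Omega(\lambda_ku_i^{k+1}/v_i^k).\tag{5}$$

Note that $\mu_i^k=(v_i^k)^{q-1}$ and $(\mu_i^k)^p=(v_i^k)^q$. As in [13], we average the primal iterates:

$$\sigma_K=\sum_{k=0}^{K-1}\lambda_k,\qquad \hat x^K=\frac1{\sigma_K}\sum_{k=0}^{K-1}\lambda_kx^{k+1}.$$

The letter $C$ denotes positive constants independent of the iteration index. We write $a_k\asymp b_k$ if $C^{-1}b_k\le a_k\le Cb_k$. For instance, $\sigma_k\asymp k$.

### 2.2 Points of least violation

Let $U=\{u\in\mathbb R^m: f(x)\le u\text{ for some }x\}$. The next two lemmas are proved in the appendix.

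**Lemma 2.2.** *Assume (H1).*

*(i) The function $[f]_+$ takes a single value $\bar u\ne0$ on $X_q$, and $X_q=\{x:f(x)\le\bar u\}$. Every sequence in $U$ whose $\ell_q$ norms have upper limit at most $\|\bar u\|_q$ converges to $\bar u$.*

*(ii) With $\xi_i=\bar u_i^{\,q-1}$, we have $\langle\xi,f(x)-\bar u\rangle\ge0$ for all $x$.*

*(iii) If $[f(z^k)]_+\to\bar u$, then $\liminf f_0(z^k)\ge\bar f$. If also $\limsup f_0(z^k)\le\bar f$, then $\operatorname{dist}(z^k,S_q)\to0$.*

**Lemma 2.3.** *Under (H1), problem (2) has a solution, and $x^{k+1}$ minimizes $l(\cdot,\mu^{k+1})$.*

In particular, $\{x^k\}$ is bounded if each of $f_0,\dots,f_m$ has bounded level sets. The lemmas also give, for $k\ge1$ and $\mu\ge0$,

$$d(\mu)\le d(\mu^k)+\langle\mu-\mu^k,u^k\rangle,\qquad d(\mu)\le\bar f+\langle\mu,\bar u\rangle.\tag{6}$$

### 2.3 One step of the method

Define $E_i^k=u_i^{k+1}(\mu_i^{k+1}-\mu_i^k)$. When $i$ and $k$ are fixed, we abbreviate $\mu_i^k,\mu_i^{k+1},v_i^k,v_i^{k+1},u_i^{k+1},\lambda_k,E_i^k$ to $\mu,\mu^+,v,v^+,u,\lambda,E$. We also put

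$$z=\lambda u/v,\qquad t=\mu^+/\mu=\Omega(z)^{q-1}.$$

Then $\lambda E=\mu^pz(t-1)\ge0$. Let $z_0>0$ be the value of $z$ at which $t=2$.

**Lemma 2.4.**

*(i) $\lambda u\le v^+-v$.*

*(ii) If $t\le2$, then $\mu^p(t-1)^2\le CE$ and $\frac1q\big((\mu^+)^p-\mu^p\big)\le\lambda u\mu^++CE$.*

*(iii) $-u\mu^+\le E+C\big((\mu^+)^pE\big)^{1/2}$.*

*Proof.* Part (i) follows from (4) and (5).

On $(-\infty,z_0]$ we have
$$|t-1|\le C|z|,\qquad \Omega(z)-1-z\le Cz(t-1).$$
Indeed, both quotients are continuous away from $0$. They are bounded near $0$ by Taylor's formula, and near $-\infty$ because $t\to0$. The first inequality gives the first part of (ii). The second gives the other part, since convexity of $v\mapsto v^q$ yields
$$\tfrac1q\big((\mu^+)^p-\mu^p\big)\le\mu^+(v^+-v)=\lambda u\mu^++t\mu^p(\Omega(z)-1-z).$$

Part (iii) is trivial if $t\ge1$, and follows from $\mu^+\le\mu-\mu^+$ if $t\le1/2$. If $1/2<t<1$, then $|z|\le C(1-t)$, so $-u\mu^+\le C\mu^p(1-t)$. Now use (ii) and $\mu\le2\mu^+$. $\square$

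Assume (H1), and let $R_K=\max_{1\le k\le K}\|\mu^k\|_p$. By (6), the sequence $\{d(\mu^k)\}_{k\ge1}$ is nondecreasing and

$$\sum_{k=1}^{K-1}\sum_{i=1}^mE_i^k\le d(\mu^K)-d(\mu^1)\le CR_K.\tag{7}$$

Convexity and Lemma 2.4(i) give

$$[f(\hat x^K)]_+\le v^K/\sigma_K.\tag{8}$$

Hence $\|v^K\|_q\ge\sigma_K\|\bar u\|_q$, and $R_K\to\infty$.

## 3 Convergence theorems

### 3.1 The limit of the violation

For the exponential penalty, (1) assigns almost no cost to replacing a tiny multiplier by a very large one. Hypothesis (H3) is used only to control such steps.

**Proposition 3.1.** *Under (H1) and (H3), $\|\mu^{k+1}-\mu^k\|_p=o(R_{k+1})$.*

*Proof.* Suppose not. Along a subsequence, with $R=R_{k+1}$, we have $\mu^k/R\to a$ and $\mu^{k+1}/R\to b\ne a$. Fix $i$ with $a_i\ne b_i$, so that eventually $\mu|t-1|\ge\gamma R$ for some $\gamma>0$.

If $t\le2$, then $\mu\ge\gamma R$ and $|t-1|\ge\gamma$. Lemma 2.4(ii) and (7) then give $R^p\le CR$, which is impossible for large $k$. Thus eventually $t>2$ and $z>z_0$, and $b_i>a_i$.

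By (7), $u=E/(\mu^+-\mu)$ is bounded. Hence $vz=\lambda u$ is bounded, and so is $v$. Since $\mu^+\to\infty$, we get successively $t\to\infty$, $z\to\infty$ and $v\to0$.

In case (c), $v^+=v\Omega(z)\le Cvz$ is bounded, a contradiction.

For the other cases put $W=b-a\ge0$. Along the subsequence,
$$\langle W,v^k\rangle\to0,\qquad\langle W,u^{k+1}\rangle>0,\qquad\limsup\langle W,u^k\rangle\le0,\tag{9}$$
where the last relation follows from $\lambda_{k-1}u^k\le v^k$. It suffices to show that $\langle W,f\rangle\ge0$ on $\mathbb R^n$. Lemma 2.4(i) then makes the whole positive sequence $\langle W,v^k\rangle$ nondecreasing, contrary to (9).

In case (a), divide $l(x,\mu^k)\ge d(\mu^1)$ by $R$ and pass to the limit. This gives $\langle a,f\rangle\ge0$, and likewise $\langle b,f\rangle\ge0$. These affine functions are therefore constant. So is their difference $\langle W,f\rangle$, which is positive by (9).

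In case (b), we may assume $x^k\to x'$ and $x^{k+1}\to x''$. By Lemma 2.3, $x'$ minimizes $\langle a,f\rangle$ and $x''$ minimizes $\langle b,f\rangle$. Together with (9), this gives
$$\langle b,f(x')\rangle\le\langle a,f(x')\rangle\le\langle a,f(x'')\rangle\le\langle b,f(x'')\rangle\le\langle b,f(x')\rangle.$$
Thus $x'$ minimizes both functions, and their values there agree. The convex function $\langle W,f\rangle$ has value zero and gradient zero at $x'$, so it is nonnegative. $\square$

**Theorem 3.2.** *Let $p>1$, let $\theta$ be admissible, and assume (H1) and (H3). Then*
$$[f(\hat x^k)]_+\to\bar u\qquad\text{and}\qquad(\mu_i^k)^{p-1}/\sigma_k\to\bar u_i\quad(i=1,\dots,m).$$

*Proof.* Let $J_K$ be the sum of $(\mu_i^{k+1})^p$ over the pairs $(i,k)$ with $1\le k<K$ and $t>2$. For these pairs
$$\mu^+\le L:=2\max_{1\le k<K}\|\mu^{k+1}-\mu^k\|_p,$$
and $L=o(R_K)$ by Proposition 3.1.

Consider the truncated sequence $k\mapsto\min\{\mu_i^k,L\}^p$. A step with $t>2$ raises it by at least $(1-2^{-p})(\mu^+)^p$. By Lemma 2.4(ii), a step with $t<1$ lowers it by at most
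$$p\min\{\mu,L\}^p(1-t)\le C(L^pE)^{1/2}.$$
Its total rise is at most $L^p$ plus its total fall. Hence (7) and the Cauchy–Schwarz inequality give
$$J_K\le CL^p+C(L^pKR_K)^{1/2}=o(R_K^p+KR_K).$$

Next, (6) gives
$$\langle\mu^{k+1},u^{k+1}\rangle\le C+\|\bar u\|_q\|\mu^{k+1}\|_p+\langle\mu^1,u^{k+1}\rangle,$$
and Lemma 2.4(i) gives $\sum_{k=1}^{K-1}\lambda_k\langle\mu^1,u^{k+1}\rangle\le CR_K^{p-1}$. Sum Lemma 2.4(ii) over the steps with $t\le2$, and use $J_K$ for the remaining steps, at which $u>0$. We obtain
$$\frac1q\|\mu^K\|_p^p\le\|\bar u\|_q\sum_{k=1}^{K-1}\lambda_k\|\mu^{k+1}\|_p+o(R_K^p+KR_K).\tag{10}$$

Applying (10) at an index where $R_K$ is attained gives $R_K^p\le CKR_K$. Thus $R_K=O(K^{q-1})$, and the last term of (10) is $o(K^q)$.

Let $\Lambda=\limsup\|\mu^K\|_p/\sigma_K^{q-1}$. Since $\sum_{k<K}\lambda_k\sigma_{k+1}^{q-1}\sim\sigma_K^q/q$, inequality (10) yields $\Lambda^p\le\|\bar u\|_q\Lambda$. Therefore
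$$\limsup\|v^K/\sigma_K\|_q=\Lambda^{p-1}\le\|\bar u\|_q.$$
Both sides of (8) are nonnegative and belong to $U$, so both converge to $\bar u$ by Lemma 2.2(i). $\square$

For example, take $n=1$, $f_1(x)=x$ and $f_2(x)=2(1-x)$. Then $\hat x^k\to2^p/(1+2^p)$ for every objective, admissible penalty and shift.

### 3.2 The limit of the objective

In this subsection we assume (H1)–(H3). Let $B=\{i:\bar u_i>0\}$, let $N$ be its complement, and put $E_N^k=\sum_{i\in N}E_i^k$. Following [2], [7], we use the dual function of the relaxed problem, through
$$G_k=\bar f+\langle\mu^k,\bar u\rangle-d(\mu^k)\ge0.$$
Since $d(\mu^k)\le l(\bar x,\mu^k)$ and $f_i(\bar x)<0$ for $i\in N$,
$$\mu_i^k\le C(1+G_k)\qquad(i\in N).\tag{11}$$

The recursion (5) is homogeneous. We can therefore compare all the coordinates in $B$ with the single sequence
$$\tau_0=1,\qquad\tau_{k+1}=\tau_k\Omega(\lambda_k/\tau_k).$$
By (4), $\tau_k\ge\sigma_k$ and $\tau_{k+1}-\tau_k=\lambda_k+O(1/k)$. Hence $\tau_k\sim\sigma_k$ and
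$$s_k:=\tau_{k+1}^{q-1}-\tau_k^{q-1}=(q-1)\lambda_k\tau_k^{q-2}(1+O(1/k))\asymp k^{q-2}.$$

For $i\in B$ define the relative errors
$$e_i^k=\frac{v_i^k}{\tau_k\bar u_i}-1,\qquad w_i^k=\frac{u_i^k}{\bar u_i}-1.$$
Products and powers of these vectors are taken componentwise. We use the inner product $\langle a,b\rangle_B=\sum_{i\in B}\bar u_i^qa_ib_i$ and its norm $|\cdot|$. Lemma 2.2(ii) says that $\langle\mathbf1,w^k\rangle_B\ge0$.

By Theorem 3.2, $e^k\to0$ and $v_i^{k+1}/v_i^k\to1$ for $i\in B$. By (5), the second limit gives $w^{k+1}=o(k)$. Thus
$$\varepsilon_k:=|e^k|+(1+|w^{k+1}|)/k\to0.$$
Finally, put
$$Q_k=\tfrac{q-1}2\tau_k^{q-1}|e^k|^2,\qquad V_k=G_k+Q_k,\qquad\Pi_k=(q-1)\tau_k^{q-1}\langle e^k,w^{k+1}\rangle_B,$$
$$D_k=E_N^k+s_k\big(\langle\mathbf1,w^{k+1}\rangle_B+|w^{k+1}|^2\big)\ge0.$$

**Lemma 3.3.** *For all large $k$,*
$$V_{k+1}-V_k+\tfrac12D_k\le(3-q)\frac{\lambda_k}{\tau_k}(\Pi_k-Q_{k+1})+C\frac{\varepsilon_k}kQ_{k+1},\tag{12}$$
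$$f_0(x^{k+1})-\bar f+G_{k+1}+\Pi_k\le o(1)\,(1+V_{k+1}+kD_k).\tag{13}$$

*Proof.* Write $e=e^k$, $w=w^{k+1}$, $\varepsilon=\varepsilon_k$ and $\nu=|e|+|w|$.

For fixed $\alpha>0$, the function $\chi(z)=(\Omega(z)^\alpha-1)/z$, with $\chi(0)=\alpha$, is positive and Lipschitz near $0$. For $i\in B$ we have
$$(v^+)^\alpha-v^\alpha=\lambda uv^{\alpha-1}\chi(z),\qquad z=\lambda_k/\tau_k+O(\nu/k).$$
Comparing with the same identity for $\tau_k$ gives
$$(v_i^{k+1})^\alpha-(v_i^k)^\alpha=\bar u_i^\alpha(\tau_{k+1}^\alpha-\tau_k^\alpha)(1+e_i)^{\alpha-1}(1+w_i)\big(1+O(\nu/k)\big).\tag{14}$$

Taking $\alpha=1$ yields
$$e^{k+1}-e=\frac{\lambda_k}{\tau_k}(w-e)+O(\varepsilon\nu/k),\tag{15}$$
and consequently
$$Q_{k+1}-Q_k=s_k\Big[\langle e,w\rangle_B+\tfrac{q-3}2|e|^2+O(\varepsilon\nu^2)\Big].\tag{16}$$
By (15) we also have $\nu\le C(|w|+|e^{k+1}|)$, so
$$s_k\nu^2\le C(D_k+Q_{k+1}/k).\tag{17}$$

By (6), $G_{k+1}-G_k\le-\langle u^{k+1}-\bar u,\mu^{k+1}-\mu^k\rangle$. Using (14) with $\alpha=q-1$, we get
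$$G_{k+1}-G_k\le-D_k-s_k\big[(q-2)\langle e,w\rangle_B+O(\varepsilon\nu^2)\big].$$
Adding (16) gives
$$V_{k+1}-V_k+D_k\le(3-q)s_k\big[\langle e,w\rangle_B-\tfrac12|e|^2\big]+O(\varepsilon s_k\nu^2).$$
Since $Q_{k+1}-Q_k=O(s_k\nu^2)$ and $1/k\le\varepsilon$,
$$s_k\big[\langle e,w\rangle_B-\tfrac12|e|^2\big]=\frac{\lambda_k}{\tau_k}(\Pi_k-Q_{k+1})+O(\varepsilon s_k\nu^2).$$
Now (17) gives (12).

For (13), Lemma 2.3 gives the identity
$$f_0(x^{k+1})-\bar f+G_{k+1}=-\langle\mu^{k+1},u^{k+1}-\bar u\rangle.$$
By (15) and $\langle\mathbf1,w\rangle_B\ge0$, the indices in $B$ contribute
$$-\tau_{k+1}^{q-1}\big\langle(1+e^{k+1})^{q-1},w\big\rangle_B\le-\Pi_k+O(\varepsilon ks_k\nu^2),$$
and (17) bounds the error term. For $i\in N$, Theorem 3.2 and (11) give
$$(\mu^+)^p=v^+\mu^+\le o(k)(1+G_{k+1}).$$
By Lemma 2.4(iii), these indices contribute at most $D_k+o(1)\big((1+G_{k+1})kD_k\big)^{1/2}$. This proves (13). $\square$

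**Proposition 3.4.** *If $p\ge3/2$, then $\{V_k\}$ is bounded and $\sum_{k<K}kD_k=o(K)$. If $p>3/2$, then $V_k\to0$.*

*Proof.* Suppose first that $q<3$, and fix $\rho\in(0,1)$ with $\rho>q-2$. Multiply (12) by $\tau_k$ and bound $\Pi_k$ by (13). For large $k$ this gives
$$\tau_{k+1}V_{k+1}-\tau_kV_k+\tfrac14\tau_kD_k+(3-q)\lambda_k\big(f_0(x^{k+1})-\bar f\big)\le\rho\lambda_kV_{k+1}+o(1).$$
By convexity, Theorem 3.2 and Lemma 2.2(iii),
$$\sum_{k<K}\lambda_k\big(f_0(x^{k+1})-\bar f\big)\ge\sigma_K\big(f_0(\hat x^K)-\bar f\big)\ge-o(K).$$
Summing, we obtain
$$\tau_KV_K+\tfrac14\sum_{k<K}\tau_kD_k\le\rho\sum_{k<K}\lambda_kV_{k+1}+o(K).\tag{18}$$
Recall that $\sigma_K\le\tau_K$. At indices where $V_K=\max_{1\le k\le K}V_k$, inequality (18) gives $(1-\rho)V_K\le o(1)$. Hence $\{V_k\}$ is bounded. Then (18) gives $\limsup V_k\le\rho\limsup V_k$, so $V_k\to0$. A last use of (18) gives the assertion about $D_k$.

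Suppose now that $q=3$. Then (12) implies
$$(1-C\varepsilon_k/k)V_{k+1}+\tfrac12D_k\le V_k.\tag{19}$$
Since $\varepsilon_k\to0$, we get $V_k=O(k^{1/2})$ and $D_k=O(k^{1/2})$. Hence $|e^k|=O(k^{-3/4})$ and $w^k\to0$, so $\sum\varepsilon_k/k<\infty$. Returning to (19), we find that $\{V_k\}$ is bounded and $\sum D_k<\infty$. Kronecker's lemma completes the proof. $\square$

**Theorem 3.5.** *Let $p\ge3/2$, let $\theta$ be admissible, and assume (H1)–(H3). Then $\operatorname{dist}(\hat x^k,S_q)\to0$. Moreover, $\operatorname{dist}(x^k,S_q)\to0$ along a set of indices of density one.*

*Proof.* We have $|\Pi_k|\le C(Q_k\,kD_k)^{1/2}$. Thus (13) and Proposition 3.4 give
$$f_0(x^{k+1})-\bar f\le C(kD_k)^{1/2}+o(1)(1+kD_k).\tag{20}$$
The Cesàro means of the right side tend to zero, so $\limsup f_0(\hat x^K)\le\bar f$. Theorem 3.2 and Lemma 2.2(iii) give the first assertion.

A nonnegative sequence whose Cesàro means tend to zero converges to zero along a set of density one. It remains to show that, along any subsequence,
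$$kD_k\to0\quad\Longrightarrow\quad\operatorname{dist}(x^{k+1},S_q)\to0.\tag{21}$$
Along such a subsequence $w^{k+1}\to0$ and $E_N^k\to0$. For $i\in N$ the multipliers are bounded, by (11). If $u_i^{k+1}\ge\eta>0$, then $v^+-v\ge\lambda\eta$. By uniform continuity $\mu^+-\mu$ is then bounded away from zero, and so is $E_i^k$. This can happen only finitely often along the subsequence. Hence $[u^{k+1}]_+\to\bar u$, and (21) follows from (20) and Lemma 2.2(iii). $\square$

### 3.3 The whole primal sequence

**Theorem 3.6.** *Let $p>3/2$, let $\theta$ be admissible, and assume (H1) and (H3). If none of $f_1,\dots,f_m$ has a zero in $S_q$, then $\operatorname{dist}(x^k,S_q)\to0$.*

*Proof.* The assumption implies (H2), so by (21) it suffices to prove $kD_k\to0$. Put $A_k=D_k/s_k$, so that $kD_k\asymp k^{q-1}A_k$. Define
$$Z_k=\big\langle(1+e^k)^{q-2},\,w^k+\tfrac12(w^k)^2\big\rangle_B.$$
By Proposition 3.4, $|e^k|^2=o(k^{1-q})$. Young's inequality therefore gives
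$$\tfrac14A_k-o(k^{1-q})\le Z_{k+1}+E_N^k/s_k\le A_k+o(k^{1-q}).\tag{22}$$

By (6), $\langle u^{k+1}-u^k,\mu^{k+1}-\mu^k\rangle\le0$. In the coordinates of $B$, insert (14) with $\alpha=q-1$ and use
$$(w-w')(1+w)\ge\big(w+\tfrac12w^2\big)-\big(w'+\tfrac12w'^2\big).$$
Passing from the weight $(1+e^k)^{q-2}$ to $(1+e^{k+1})^{q-2}$ by (15), we obtain
$$Z_{k+1}-Z_k+\frac{E_N^k}{s_k}\le C\,\frac{1+|w^{k+1}|}k\big(A_k+A_{k-1}+|e^k|^2\big)+\frac1{s_k}\sum_{i\in N}u_i^k(\mu_i^{k+1}-\mu_i^k).\tag{23}$$

For $i\in N$, the function $f_i$ is negative on the compact set $S_q$. By (21), there are $\eta_0,\delta>0$ such that, for large $k$,
$$kD_k\le\eta_0\quad\Longrightarrow\quad-1/\delta\le u_i^{k+1}\le-\delta\quad(i\in N).\tag{24}$$

Suppose that $KD_K>\eta$ for infinitely many $K$, where $0<\eta\le\eta_0$. For such $K$, let $j$ minimize $kD_k$ over $K/2\le k\le K$. By Proposition 3.4, $jD_j\to0$. Let $h$ be the first index after $j$ with $hD_h>\eta$, so that $j<h\le2j$. We sum (23) over $j<k\le h$.

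Consider the first term on the right. For $k<h$ the vectors $w^{k+1}$ are bounded, so Proposition 3.4 shows that these indices contribute $o(j^{1-q})$. Since $\varepsilon_h\to0$, the index $h$ contributes $o(A_h)+o(j^{1-q})$.

For the second term, (24) shows that $\mu_i^k$ decreases for $j\le k\le h$ when $i\in N$. Its total contribution is therefore at most $Cj^{2-q}\sum_{i\in N}\mu_i^{j+1}$. These multipliers are bounded, so (24) and Lemma 2.4(iii) give
$$\delta\mu_i^{j+1}\le E_i^j+C(\mu_i^{j+1}E_i^j)^{1/2}.$$
Hence $\mu_i^{j+1}\le CE_i^j$, and the contribution is at most $CA_j=o(j^{1-q})$.

Using (22) at $j$ and at $h$, we conclude that $\frac14A_h\le o(A_h)+o(j^{1-q})$. Thus $hD_h\to0$, a contradiction. $\square$

### 3.4 Failure below 3/2

**Theorem 3.7.** *Let $1<p<3/2$. There is an infeasible program with $n=m=2$ and continuously differentiable convex data that has the following properties.*

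*(i) $X_q=\{0\}\times[1,2]$, $S_q=\{(0,1)\}$, and both constraint functions equal $1$ on $X_q$. In particular, (H1) and (H2) hold.*

*(ii) For every admissible penalty and every $\mu^0>0$, the sequence $\{x^k\}$ is bounded, so (H3) holds.*

*(iii) For every admissible penalty, if $\mu_1^0$ and $\mu_2^0$ are distinct and sufficiently large, then $x^k\to(0,2)$, the maximizer of $f_0$ on $X_q$.*

*Proof.* Since $q>3$, we can choose $\gamma>0$ with $\kappa:=32(q-1)\gamma^2<(q-3)/2$. Then $\gamma<1/8$. Let
$$\varrho(x)=\begin{cases}\|x\|_2,&\|x\|_2\ge1,\\ \tfrac12(1+\|x\|_2^2),&\|x\|_2\le1,\end{cases}\qquad\phi(x)=\varrho(x)-x_2+\tfrac12[x_2-2]_+^2,$$
and define
$$f_0(x)=\tfrac12(x_2-1)^2,\qquad f_1(x)=1+\phi(x)+\gamma x_1,\qquad f_2(x)=1+\phi(x)-\gamma x_1.$$
The function $\phi$ is nonnegative and vanishes exactly on $\{0\}\times[1,2]$. As $f_1+f_2=2+2\phi$, part (i) follows.

For $k\ge1$ put $M_k=\mu_1^k+\mu_2^k$ and $g_k=\gamma(\mu_1^k-\mu_2^k)/M_k$. By Lemma 2.3,
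$$\partial_1\varrho(x^k)=-g_k,\qquad\frac{x_2^k-1}{M_k}+[x_2^k-2]_+=1-\partial_2\varrho(x^k)\ge0.$$
Hence $x_2^k\ge1$ and $\nabla\varrho(x^k)=x^k/\|x^k\|_2$. Therefore
$$x_1^k=-\frac{g_kx_2^k}{\sqrt{1-g_k^2}},\qquad\frac{x_2^k-1}{M_k}+[x_2^k-2]_+=1-\sqrt{1-g_k^2}.\tag{25}$$
This gives $x_2^k\le3$ and $|x_1^k|\le4|g_k|<1$, which proves (ii). It also shows that the $u_i^k$ lie between $1/2$ and an absolute constant. Thus $v_i^k\ge v_i^0+\sigma_k/2$, and Theorem 3.2 gives $v_i^k\asymp k$.

Let $\delta_k=v_1^k-v_2^k$ and $m_k=\max\{v_1^k,v_2^k\}$. Since $q>2$,
$$\frac{\gamma|\delta_k|}{2m_k}\le|g_k|\le\frac{(q-1)\gamma|\delta_k|}{m_k}.\tag{26}$$
By (25), we can write $u_1^k-u_2^k=2\gamma x_1^k=-b_k\delta_k$, with $0\le b_k\le\kappa/(2\sigma_k)$.

Near $z=0$, the map $(v,u)\mapsto v\Omega(\lambda u/v)$ has partial derivatives $\Omega(z)-z\Omega'(z)=1+O(z^2)$ and $\lambda\Omega'(z)$. If both initial multipliers are large enough, then $z$ is small at every step. The mean value theorem applied to (5) then gives, for all $k\ge0$,
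$$\delta_{k+1}=a_k\delta_k-a_k'b_{k+1}\delta_{k+1},$$
where $a_k\ge1/2$, $a_k=1+O((k+1)^{-2})$ and $0\le a_k'\le2\lambda_k$. The product $\prod a_k$ has a finite positive limit, and
$$1\le\prod_{k<K}(1+a_k'b_{k+1})\le\exp\Big(\kappa\sum_{k<K}\frac{\lambda_k}{\sigma_{k+1}}\Big)\le CK^\kappa.$$
Since $\delta_0\ne0$, we obtain $C^{-1}k^{-\kappa}\le|\delta_k|\le C$. By (26),
$$g_k\to0,\qquad M_kg_k^2\ge C^{-1}k^{q-3-2\kappa}\to\infty.$$

If $x_2^k\le2$, then (25) gives $M_kg_k^2\le2$. So $x_2^k>2$ for all large $k$. Since $g_k\to0$, (25) now yields $x^k\to(0,2)$. $\square$

In this example $(0,1)$ minimizes $f_0$ over all of $\mathbb R^2$. The method therefore fails even though one point minimizes both the violation and the unconstrained objective.

## 4 Concluding remarks

In [6] the choice of $p$ is discussed as a matter of speed. On an infeasible program, under our hypotheses, it also determines which problem is solved. The orders $p\ge3/2$ give the problems $(P_q)$ with $1<q\le3$, and they do so with a fixed smooth penalty and a fixed parameter $r$. Smaller orders still minimize the $\ell_q$ violation, but they can lose the objective, and no admissible penalty or shift prevents this.

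We have not determined whether (H3) can be removed, or whether (H2) can be removed from Theorem 3.5. Convergence of the whole primal sequence also remains open when $p=3/2$ or when a constraint function has a zero in $S_q$.

## 5 Appendix

*Proof of Lemma 2.2.* The set $U$ is convex and contains every $[f(x)]_+$. If $f(x)\le u$, then $\|[f(x)]_+\|_q\le\|u\|_q$. Hence, for $x\in X_q$, the vector $[f(x)]_+$ has least $\ell_q$ norm in the closure of $U$. By strict convexity there is only one such vector $\bar u$, and it is nonzero because (P) is infeasible. This proves (i). Part (ii) is the first order condition for minimizing $\|u\|_q^q$ over $U$.

For (iii), let
$$\Phi=\max\{f_0-\bar f,\ f_1-\bar u_1,\dots,f_m-\bar u_m\}.$$
The set $\{\Phi\le0\}=S_q$ is nonempty and compact, so all level sets of $\Phi$ are compact [10, Corollary 8.7.1]. Any subsequence of $\{z^k\}$ on which $f_0$ is bounded above is therefore bounded, and its limit points lie in $X_q$. Both assertions follow by continuity. $\square$

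*Proof of Lemma 2.3.* The convex function $\Phi$ has bounded level sets, so $\Phi(x)\ge\gamma\|x\|-C$ for some $\gamma>0$. By convexity, $f_i(x)\ge-C(1+\|x\|)$ for $i=0,\dots,m$.

By (A1), the $i$-th penalty term in (2), as a function of $f_i(x)$, has an affine minorant of any prescribed positive slope. Choose a large slope for a constraint attaining the maximum in $\Phi(x)$, if there is one, and a small slope for every other constraint. Only finitely many such choices occur, and they show that the function minimized in (2) is coercive. It therefore has a minimizer.

By (3) and the chain rule, this function and $l(\cdot,\mu^{k+1})$ have the same directional derivatives at $x^{k+1}$. Hence $x^{k+1}$ minimizes $l(\cdot,\mu^{k+1})$. $\square$
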